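# Pole Assignment and Optimal Tuning of PID Passivity-Based Control for a Class of Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed-loop poles, and which local rates of exponential convergence, PID passivity-based control can give to a class of underactuated mechanical systems. The gains may be any symmetric matrices that keep the closed-loop inertia and stiffness positive definite and the damping positive semi-definite. Suppose that the unactuated coordinates have no natural damping and are coupled with full rank to the actuated ones, so that at least half of the coordinates are actuated. Then a Hurwitz polynomial is assignable if and only if the zeros of its odd part interlace the antiresonances of the plant, with equality at no more than one frequency. This criterion yields the supremum of the rate exactly. For $n$ degrees of freedom and antiresonances $z_1\le\dots\le z_\ell$ with $z_\ell/z_1\le3+2\sqrt2$, it equals $\min_j z_j\cot(j\pi/2n)$. For an arbitrary spread, it solves a problem in two scalar unknowns. We also find the supremum for one naturally damped unactuated coordinate, under a rank condition, and we prove a finite, gain-independent bound for arbitrary underactuation, coupling and damping.

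## I. Introduction

PID passivity-based control (PID-PBC) stabilizes a mechanical system by closing a PID loop around its passive output [2], [3]. The integral gain shapes the potential energy, the derivative gain shapes the kinetic energy, and the proportional gain injects damping. The closed loop is again a mechanical system, so its stability follows from an energy balance. That balance does not say how fast the trajectories converge.

Chan-Zheng, Borja, Monshizadeh and Scherpen [1] address this question by adding a cross term to the Hamiltonian. When every coordinate is damped, they obtain an estimate of the rate of convergence, and they propose to use it to select gains for a prescribed rate. Related tuning rules appear in [4], [5]. These results leave open which rates can be prescribed at all. Moreover, the analysis in [1] does not apply when the unactuated coordinates have no natural damping.

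In vibration control, the zeros of a collocated plant are known to limit performance [6]. The distance between poles and zeros is used to estimate the reachable modal damping, also with several inputs [7]. For the two-inertia drive, pole placement by PI and PID loops can be worked out by matching coefficients [8]. To our knowledge, neither the assignable poles nor the best rate of PID-PBC has been determined for underactuated systems of arbitrary dimension.

The *main contributions* of this paper concern gains that preserve the mechanical structure of the closed loop. They are:

(i) A finite bound on the rate of every underactuated system, independent of the gains (Theorem 1).

(ii) A necessary and sufficient condition for pole assignment, with explicit gains, when the unactuated coordinates are undamped and coupled with full rank to the actuated ones (Theorem 2).

(iii) The exact supremum of the rate for that class (Theorem 3), and for one damped unactuated coordinate under a rank condition (Theorem 4).

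The necessary conditions and upper bounds apply to the positive semi-definite gains used in [1]. The constructions may need gains that reduce the inertia or the stiffness of the actuated coordinates. Inertia reduction is common in passivity-based control of flexible-joint robots [9].

Three known ideas enter the proofs: the phases of a matrix [10], the realization of a stable spectrum with a single damper [11], and the converse of Cauchy's interlacing theorem [12]. We prove the forms that we need. Optimal polynomials with a root of high multiplicity are also familiar from root optimization under one affine constraint [13].

Section II states the problem and Section III proves the general bound. Sections IV and V treat pole assignment and the optimal rate. Section VI gives a tuning procedure with two examples, and Section VII concludes.

**Notation:** The vectors $e_k$ form the standard basis, and $i$ is the imaginary unit. For a complex square matrix, $\operatorname{Im}Z:=(Z-Z^*)/2i$. All polynomials are real. For a polynomial $f$, we set $\alpha(f):=-\max\{\operatorname{Re}s: f(s)=0\}$, and $f$ is *Hurwitz* if $\alpha(f)>0$. For monic Hurwitz $f$, the *phase* $\theta_f(\omega)$ is the continuous argument of $f(i\omega)$ with $\theta_f(0)=0$. It increases strictly from $0$ to $(\deg f)\pi/2$.

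## II. PID-PBC and its zero dynamics

Consider the port-Hamiltonian system

$$
\begin{aligned}
\dot q&=\nabla_p\mathbb H,\qquad \dot p=-\nabla_q\mathbb H-\mathbb D(q,p)\nabla_p\mathbb H+Gu,\\
\mathbb H&=\tfrac12p^\top\mathbb M^{-1}(q)p+\mathbb U(q),\qquad y=G^\top\dot q,
\end{aligned}\tag{1}
$$

with smooth data, $q,p\in\mathbb R^n$, $\mathbb M>0$, $\mathbb D\ge0$ and $G=[\,0_{m\times\ell}\ \ I_m\,]^\top$. Here $m\ge1$ and, unless stated otherwise, $\ell:=n-m\ge1$. Let $q_\star$ be such that the first $\ell$ entries of $\nabla\mathbb U(q_\star)$ vanish. The PID-PBC is

$$
u=G^\top\nabla\mathbb U(q_\star)-K_Py-K_IG^\top(q-q_\star)-K_D\dot y. \tag{2}
$$

Define

$$
\begin{aligned}
M&:=\mathbb M(q_\star)+GK_DG^\top,\\
D&:=\mathbb D(q_\star,0)+GK_PG^\top,\\
K&:=\nabla^2\mathbb U(q_\star)+GK_IG^\top .
\end{aligned}\tag{3}
$$

Symmetric gains are *admissible* if $M>0$, $K>0$ and $D\ge0$. They are *standard* if, in addition, $K_P,K_D\ge0$ and $K_I>0$, as in [1].

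For admissible gains, (2) defines a state feedback near $(q_\star,0)$. The linearized closed loop has the characteristic polynomial

$$
\chi(s)=\frac{\det Q(s)}{\det M},\qquad Q(s):=Ms^2+Ds+K .
$$

If $\chi$ is Hurwitz, then $\alpha(\chi)$ is the supremum of the numbers $a$ for which the nonlinear closed loop satisfies, locally, an estimate $\|x(t)\|\le Ce^{-at}\|x(0)\|$ with $x=(q-q_\star,p)$. Indeed, every $a<\alpha(\chi)$ works by Lyapunov's indirect method, and any such estimate passes to the linearization by differentiating the flow.

We call a monic Hurwitz polynomial of degree $2n$ *assignable* if it equals $\chi$ for some admissible gains. The *optimal rate* is

$$
\alpha_\star:=\sup\{\alpha(\chi):\chi\text{ is assignable}\},
$$

with $\alpha_\star=0$ if no polynomial is assignable.

The first $\ell$ columns of $M,D,K$ do not depend on the gains. Denote the leading $\ell\times\ell$ blocks by $M_u,D_u,K_u$, and the blocks below them by $M_{au},D_{au},K_{au}$. The leading blocks describe the zero dynamics, that is, the motion with the actuated coordinates held fixed. Admissible gains exist if and only if the following holds, and we assume it throughout.

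- **Assumption 1.** $K_u>0$.

Choose $M_u$-orthonormal vectors $\phi_j$ with $K_u\phi_j=z_j^2M_u\phi_j$ and $0<z_1\le\dots\le z_\ell$. The $z_j$ are the *antiresonances*. The force that the $j$-th mode exchanges with the actuated coordinates is described by

$$
v_j:=(K_{au}-z_j^2M_{au})\phi_j\in\mathbb R^m .
$$

Two further assumptions are used only where stated.

- **Assumption 2.** The first $\ell$ columns of $\mathbb D(q_\star,0)$ vanish.
- **Assumption 3.** The vectors $v_1,\dots,v_\ell$ are linearly independent.

**Remark 1.** Assumption 3 requires $\ell\le m$, and it is then generic. It holds for strongly inertially coupled systems ($\operatorname{rank}M_{au}=\ell$) with $K_{au}=0$. It also holds for the usual model of a flexible-joint robot, where $M_{au}=0$ and $K_{au}$ is invertible. For $\ell=1$, under Assumption 2, it is equivalent to controllability of the linearization.

## III. A limit on the rate of convergence

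Let $\mathcal S_k$ be the set of nonsingular complex $k\times k$ matrices $Z$ with $\operatorname{Im}Z\ge0$. Their eigenvalues have arguments in $[0,\pi]$. Let $\Theta(Z)$ be the sum of these arguments. It is a continuous choice of $\arg\det Z$ on $\mathcal S_k$.

**Lemma 1.** Let $Z\in\mathcal S_n$ have leading $\ell\times\ell$ block $Z_u$.

(i) If $Z_u$ is nonsingular, then $\Theta(Z_u)\le\Theta(Z)\le\Theta(Z_u)+m\pi$.

(ii) If $Z_u$ is Hermitian with $a$ negative and $b$ nonpositive eigenvalues, then $b\pi\le\Theta(Z)\le(a+m)\pi$.

*Proof.* For (i), let $S$ be the Schur complement of $Z_u$. It is nonsingular, and $x^*Sx=\xi^*Z\xi$ for $\xi=(-Z_u^{-1}Z_{12}x,\,x)$. Hence $S\in\mathcal S_m$. Since $\det Z=\det Z_u\det S$,

$$
\Theta(Z)-\Theta(Z_u)-\Theta(S)\in2\pi\mathbb Z .
$$

Replace $Z$ by $Z+i\tau I_n$. This expression is continuous in $\tau\ge0$ and tends to $(n-\ell-m)\pi/2=0$ as $\tau\to\infty$. It is therefore zero, and (i) follows from $0\le\Theta(S)\le m\pi$.

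For (ii), apply the lower bound in (i) to $Z-\epsilon I_n$ and the upper bound to $Z+\epsilon I_n$, and let $\epsilon\downarrow0$. ∎

The phase of the zero dynamics is

$$
\theta_0(\omega):=\Theta(K_u-\omega^2M_u+i\omega D_u)\in[0,\ell\pi].
$$

It is defined for all but finitely many $\omega>0$, and it tends to $\ell\pi$ as $\omega\to\infty$.

**Theorem 1.** Every assignable $\chi$ satisfies

$$
\theta_0(\omega)\le\theta_\chi(\omega)\le\theta_0(\omega)+m\pi \tag{4}
$$

wherever $\theta_0$ is defined. Consequently, with $\cot0:=\infty$,

$$
\alpha_\star\le\inf_{\omega>0}\ \omega\cot\frac{\theta_0(\omega)}{2n}<\infty. \tag{5}
$$

Under Assumption 2, every assignable $\chi$ also satisfies

$$
j\pi\le\theta_\chi(z_j)\le(j+m-1)\pi,\qquad j=1,\dots,\ell, \tag{6}
$$

and

$$
\alpha_\star\le\bar\alpha:=\min_{1\le j\le\ell}z_j\cot\frac{j\pi}{2n}. \tag{7}
$$

*Proof.* For $\omega\ge0$, the matrix $Q(i\omega)$ is nonsingular and has imaginary part $\omega D\ge0$. Both $\Theta(Q(i\omega))$ and $\theta_\chi(\omega)$ are continuous arguments of $\chi(i\omega)$ that vanish at $\omega=0$, so they coincide. Lemma 1(i) gives (4).

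Under Assumption 2, the leading block of $Q(iz_j)$ is $K_u-z_j^2M_u$. It has at least $j$ nonpositive eigenvalues and at most $j-1$ negative ones. Lemma 1(ii) gives (6).

A real root $-a$ contributes $\arctan(\omega/a)$ to $\theta_\chi$. A pair $-a\pm ib$ contributes the angle $\psi\in(0,\pi)$ given by

$$
\omega\cot\psi=\frac{a^2+b^2-\omega^2}{2a}. \tag{8}
$$

This angle is largest for $b=0$, where it equals $2\arctan(\omega/a)$. Therefore

$$
\theta_\chi(\omega)\le2n\arctan\frac{\omega}{\alpha(\chi)} . \tag{9}
$$

Combining (9) with the lower bounds in (4) and (6) gives (5) and (7). ∎

**Corollary 1.** Standard gains achieve arbitrarily large rates if and only if the system is fully actuated.

*Proof.* Necessity follows from (5). If $\ell=0$, take

$$
K_D=\mu I_m,\qquad K_P=2a\mu I_m,\qquad K_I=a^2\mu I_m \tag{10}
$$

with any $a>0$. These gains are standard for large $\mu$, and $\chi\to(s+a)^{2n}$ as $\mu\to\infty$. ∎

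## IV. Pole assignment via PID-PBC

For a monic Hurwitz polynomial $f$, define its *crossing frequencies* $\nu_1<\nu_2<\cdots$ by $\theta_f(\nu_k)=k\pi$. There are $\lfloor(\deg f-1)/2\rfloor$ of them. The odd part of $f$ vanishes at each $\pm i\nu_k$, so by a degree count it equals $d\,s\prod_k(s^2+\nu_k^2)$, where $d>0$. In these terms, (6) reads

$$
\nu_j\le z_j\le\nu_{j+m-1},\qquad j=1,\dots,\ell. \tag{11}
$$

We first realize a given polynomial by a mechanical system with one damper; compare [11].

**Lemma 2.** Let $\chi$ be monic and Hurwitz of degree $2n$, and let $\Lambda:=\operatorname{diag}(\nu_1^2,\dots,\nu_{n-1}^2)$. There are $d>0$, $\kappa\in\mathbb R$ and $c\in\mathbb R^{n-1}$ with positive entries such that

$$
\hat K:=\begin{bmatrix}\Lambda&c\\c^\top&\kappa\end{bmatrix}>0,\qquad \hat D:=d\,e_ne_n^\top
$$

satisfy $\det(s^2I_n+s\hat D+\hat K)=\chi(s)$.

*Proof.* Expanding the even part of $\chi$ in partial fractions gives

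$$
\frac{\chi(s)}{\prod_k(s^2+\nu_k^2)}=s^2+ds+\kappa-\sum_k\frac{\rho_k}{s^2+\nu_k^2},\qquad
\rho_k=\frac{-\chi(i\nu_k)}{\prod_{h\ne k}(\nu_h^2-\nu_k^2)} . \tag{12}
$$

The number $\chi(i\nu_k)$ has sign $(-1)^k$, and the denominator of $\rho_k$ has sign $(-1)^{k-1}$. Hence $\rho_k>0$, and we set $c_k:=\sqrt{\rho_k}$. The determinant identity is then the Schur complement formula. Finally, $\hat K>0$ because $\Lambda>0$ and $\det\hat K=\chi(0)>0$. ∎

The next theorem is the central result of the paper.

**Theorem 2.** Let Assumptions 2 and 3 hold. A monic Hurwitz polynomial $\chi$ of degree $2n$ is assignable if and only if:

- **C1.** The inequalities (11) hold.
- **C2.** All equalities in (11), if there are any, occur at one and the same frequency.

In that case, $\chi$ can be assigned with a damping matrix $D$ of rank one.

*Proof. Necessity.* **C1** follows from Theorem 1. To prove **C2**, use Assumption 2 to write $D=GD_aG^\top$ with $D_a\ge0$. We have $D_a\neq0$, since otherwise $\chi$ would be even.

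Suppose that an equality holds in (6) at $z_j$. Put $Z:=Q(iz_j)$ and $Y:=G^\top Z^{-1}G=Y^\top$. For real symmetric $S$ and small real $\epsilon$, the matrix $Z+\epsilon GSG^\top$ belongs to $\mathcal S_n$ and has the same leading block as $Z$. By Lemma 1(ii), its phase $\Theta$ has an extremum at $\epsilon=0$. Differentiating gives $\operatorname{Im}\operatorname{tr}(YS)=0$. As $S$ is arbitrary, $Y$ is real. Hence

$$
0=\operatorname{Im}Y=-z_jY^*D_aY ,
$$

which implies $D_aY=0$ and, by transposition, $YD_a=0$.

If $Y\xi=0$, then $Z^{-1}G\xi$ has the form $(\phi,0)$. This means that $(K_u-z_j^2M_u)\phi=0$ and $\xi=(K_{au}-z_j^2M_{au})\phi$. Consequently,

$$
\operatorname{range}D_a\subset\operatorname{span}\{v_k:z_k=z_j\}.
$$

By Assumption 3, the spans belonging to two different frequencies intersect only in zero. Since $D_a\ne0$, **C2** follows.

*Sufficiency, step 1: embedding the zero dynamics.* Take $\hat K,\hat D$ from Lemma 2, and let $\Omega:=\operatorname{diag}(z_1,\dots,z_\ell)$. We construct $W=[w_1\ \cdots\ w_\ell]\in\mathbb R^{n\times\ell}$ with

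$$
W^\top W=I_\ell,\qquad W^\top\hat KW=\Omega^2,\qquad \hat DW=0,\qquad \operatorname{rank}R=\ell, \tag{13}
$$

where $R:=\hat KW-W\Omega^2$. The columns $\hat Kw_j-z_j^2w_j$ of $R$ are called *residuals*.

Recall that $\hat Ke_k=\nu_k^2e_k+c_ke_n$ for $k<n$. We use two kinds of columns.

- If $\nu_a<z_j<\nu_b$, the *pair* $(a,b)$ gives
$$
w_j=\sqrt{1-\sigma}\,e_a+\sqrt\sigma\,e_b,\qquad \sigma=\frac{z_j^2-\nu_a^2}{\nu_b^2-\nu_a^2}.
$$
Its residual is a nonzero vector of $\operatorname{span}\{e_a,e_b\}$ plus a multiple of $e_n$.
- If $z_j=\nu_a$, the *singleton* $a$ gives $w_j=e_a$. Its residual is $c_ae_n\ne0$.

Thus (13) holds if the index sets are disjoint and at most one is a singleton. Since $\ell\le m$, we can proceed as follows. In the first two cases, **C2** supplies the required strict inequalities.

(a) Suppose $z_h=\nu_h$ for some $h$. Use the singleton $h$ for $w_h$, the pair $(j,j+m)$ for $j<h$, and the pair $(j,j+m-1)$ for $j>h$.

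(b) Suppose $z_h=\nu_{h+m-1}$ for some $h$. Use the singleton $h+m-1$ for $w_h$, the pair $(j,j+m-1)$ for $j<h$, and the pair $(j-1,j+m-1)$ for $j>h$.

(c) Suppose that (11) is strict and $m>\ell$. Use the pairs $(j,j+m-1)$.

(d) Suppose that (11) is strict and $m=\ell$, which forces $\ell\ge2$. Use the pairs $(j,j+\ell-1)$ for $1<j<\ell$. It remains to construct $w_1$ and $w_\ell$ on the indices $J=\{1,\ell,2\ell-1\}$.

In case (d) we have $\nu_1<z_1<\nu_\ell<z_\ell<\nu_{2\ell-1}$. Therefore

$$
\frac{(\lambda-z_1^2)(\lambda-z_\ell^2)}{\prod_{k\in J}(\lambda-\nu_k^2)}=\sum_{k\in J}\frac{g_k^2}{\lambda-\nu_k^2}
$$

with real $g_k\ne0$, whose signs are free. Put $g:=\sum_{k\in J}g_ke_k$ and

$$
w_j:=\beta_j\sum_{k\in J}\frac{g_k}{\nu_k^2-z_j^2}\,e_k,\qquad j\in\{1,\ell\},
$$

where $\beta_j>0$ normalizes $w_j$. Then $g^\top w_j=0$, and the residual of $w_j$ is

$$
\beta_j\Big(g+e_n\sum_{k\in J}\frac{c_kg_k}{\nu_k^2-z_j^2}\Big).
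$$

Both residuals are orthogonal to $w_1$ and $w_\ell$. Since $z_1\neq z_\ell$, this gives the first two identities in (13). The two residuals are independent exactly when

$$
\sum_{k\in J}\frac{c_kg_k}{(\nu_k^2-z_1^2)(\nu_k^2-z_\ell^2)}\ne0 .
$$

Every term is nonzero, so this holds after changing the sign of $g_1$ if necessary. Each remaining residual has a nonzero component in its own coordinate plane. Hence (13) holds in case (d) as well.

*Sufficiency, step 2: recovering the gains.* Let $\Phi:=[\phi_1\ \cdots\ \phi_\ell]$ and $V:=[v_1\ \cdots\ v_\ell]$. The columns of $R$ lie in the $m$-dimensional space $\ker W^\top$, and both $R$ and $V$ have rank $\ell$. Hence this space has a basis matrix $N\in\mathbb R^{n\times m}$ with $N^\top R=V$. Define the invertible matrix

$$
T=[\,T_u\ \ T_a\,],\qquad T_u:=W\Phi^{-1},\qquad T_a:=N+W\Phi^\top M_{au}^\top . \tag{14}
$$

Using (13), $\Phi^\top M_u\Phi=I_\ell$, $\Phi^\top K_u\Phi=\Omega^2$ and $V=K_{au}\Phi-M_{au}\Phi\Omega^2$, we obtain

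$$
\begin{gathered}
T_u^\top T_u=M_u,\qquad T_a^\top T_u=M_{au},\qquad \hat DT_u=0,\\
T_u^\top\hat KT_u=K_u,\qquad T_a^\top\hat KT_u=(V+M_{au}\Phi\Omega^2)\Phi^{-1}=K_{au}.
\end{gathered}
$$

Thus the gains

$$
\begin{aligned}
K_D&=T_a^\top T_a-G^\top\mathbb M(q_\star)G,\\
K_P&=T_a^\top\hat DT_a-G^\top\mathbb D(q_\star,0)G,\\
K_I&=T_a^\top\hat KT_a-G^\top\nabla^2\mathbb U(q_\star)G
\end{aligned}\tag{15}
$$

give $Q(s)=T^\top(s^2I_n+s\hat D+\hat K)T$. They are admissible, they assign $\chi$, and $D$ has rank one. ∎

**Remark 2.** Under Assumptions 2 and 3, the assignable set depends only on $n$ and the antiresonances. The strength of the coupling affects the gains (15), but it does not affect which poles can be assigned.

## V. The optimal rate of convergence

### A. Undamped unactuated coordinates

For $\alpha>0$ and $\tau\in[0,2n]$, define

$$
\vartheta_{\alpha,\tau}(\omega):=\lfloor\tau\rfloor\arctan\frac\omega\alpha+\arctan\frac{(\tau-\lfloor\tau\rfloor)\,\omega}{\alpha}.
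$$

This is the phase of a polynomial of degree $\lceil\tau\rceil$ with $\lfloor\tau\rfloor$ roots at $-\alpha$ and at most one further real root, to the left of $-\alpha$. It is continuous in $(\alpha,\tau)$ and, for $\omega>0$, strictly increasing in $\tau$. The next lemma reduces the optimization to this family.

**Lemma 3.** Let $\chi$ be monic of degree $2n$ with $\alpha(\chi)\ge\alpha>0$. There is $\tau\in[0,2n]$ such that $\vartheta_{\alpha,\tau}(\omega)$ lies between $\theta_\chi(\omega)$ and $m\pi$ for every $\omega>0$.

*Proof.* By (9), we can choose $\tau$ with $\vartheta_{\alpha,\tau}(\nu_m)=\theta_\chi(\nu_m)=m\pi$. Since phases increase with $\omega$, it suffices to show that $\vartheta_{\alpha,\tau}\ge\theta_\chi$ below $\nu_m$ and $\vartheta_{\alpha,\tau}\le\theta_\chi$ above $\nu_m$.

First, replace each nonreal pair $-a\pm ib$ by the real double root $-a'$ that has the same phase at $\nu_m$. Then $a'\ge a\geq\alpha$. The right-hand sides of (8) for the two factors are affine in $\omega^2$, agree at $\nu_m^2$, and have slopes $-1/(2a)\le-1/(2a')$. Hence the replacement raises the phase below $\nu_m$ and lowers it above $\nu_m$.

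Now all roots $-a_k$ are real. Put $\psi_k:=\arctan(\nu_m/a_k)$, so that $0<\psi_k\le\bar\psi:=\arctan(\nu_m/\alpha)$. The phase at $\omega=r\nu_m$ equals $\sum_kf_r(\psi_k)$, where

$$
f_r(\psi):=\arctan(r\tan\psi),\qquad f_r'(\psi)=\frac r{\cos^2\psi+r^2\sin^2\psi}.
$$

On $[0,\pi/2)$, the function $f_r$ is convex for $r<1$ and concave for $r>1$. If two of the $\psi_k$ lie in $(0,\bar\psi)$, move them apart, keeping their sum, until one reaches $0$ or $\bar\psi$. This raises the phase for $r<1$ and lowers it for $r>1$. After finitely many moves, at most one $\psi_k$ lies in $(0,\bar\psi)$, and the phase is $\vartheta_{\alpha,\tau}$. ∎

**Theorem 3.** Let Assumptions 2 and 3 hold. Then $\alpha_\star$ is the largest $\alpha>0$ for which some $\tau\in[0,2n]$ satisfies

$$
j\pi\le\vartheta_{\alpha,\tau}(z_j)\le(j+m-1)\pi,\qquad j=1,\dots,\ell. \tag{16}
$$

*Proof.* Call such an $\alpha$ *feasible*. Since $\ell\le m$, every interval in (16) contains $m\pi$.

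The feasible set is closed in $(0,\infty)$ and bounded above by $\bar\alpha$. It is nonempty: take $\tau=2m+1$ and choose $\alpha$ with $\vartheta_{\alpha,\tau}(z_1)=m\pi$. Thus it has a largest element.

If $\chi$ is assignable, then (6) and Lemma 3 show that $\alpha(\chi)$ is feasible. It remains to show that every feasible $\alpha$ satisfies $\alpha\le\alpha_\star$.

Suppose first that $m=\ell$ and $z_1=z_\ell=:z$. Then $\bar\alpha=z$. The polynomial $(s+z)^{2n}$ has phase $m\pi$ at $z$, so it is assignable by Theorem 2. Hence $\alpha\le z\le\alpha_\star$.

In all other cases, let $f$ be the monic polynomial with phase $\vartheta_{\alpha,\tau}$. Condition (16) says that its crossing frequencies satisfy

$$
\nu_k\le z_k\quad(1\le k\le\ell),\qquad \nu_k\ge z_{k-m+1}\quad(m\le k\le n-1),
$$

where a missing crossing counts as $+\infty$. The finite $\nu_k$ can be moved slightly and independently by changing the odd part of $f$. Only the index $k=m=\ell$ can be constrained from both sides, and in that case $z_1<z_\ell$. Hence, for $0<\epsilon<\alpha$, there is a monic $\tilde f$ of the same degree with $\alpha(\tilde f)>\alpha-\epsilon$ for which all these inequalities are strict.

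For large $b$, the polynomial $\tilde f(s)(s+b)^{2n-\deg f}$ satisfies (6) strictly and has rate greater than $\alpha-\epsilon$. It is assignable by Theorem 2. ∎

**Corollary 2.** Under Assumptions 2 and 3,

$$
\alpha_\star=\min_{1\le j\le\ell}z_j\cot\frac{j\pi}{2n} \tag{17}
$$

if and only if

$$
z_j\le\bar\alpha\tan\frac{(j+m-1)\pi}{2n},\qquad j=1,\dots,\ell. \tag{18}
$$

This holds whenever $z_\ell/z_1\le\cot^2(\ell\pi/4n)$, and in particular whenever $z_\ell/z_1\le3+2\sqrt2$. For $\ell=1$, the optimal rate is $z_1\cot(\pi/2n)$, and it is attained.

*Proof.* For $\alpha=\bar\alpha$, the lower bounds in (16) hold exactly when $\tau=2n$. The upper bounds then become (18).

Put $h:=m\pi/2n$ and $x_k:=k\pi/2n$. Condition (18) is equivalent to

$$
\frac{z_j}{z_k}\le\frac{\tan(x_{j-1}+h)}{\tan x_k}\qquad\text{for all }j,k\le\ell .
$$

For $j\le k$, the left side is at most one and the right side is at least one. For $j>k$, the right side is at least

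$$
\frac{\tan(x_k+h)}{\tan x_k}=\frac{\sin(2x_k+h)+\sin h}{\sin(2x_k+h)-\sin h}\ge\frac{1+\sin h}{1-\sin h}=\cot^2\frac{\ell\pi}{4n}.
$$

Since $\ell\le n/2$, the last number is at least $\cot^2(\pi/8)=3+2\sqrt2$. For $\ell=1$, **C2** is automatic, so $(s+\bar\alpha)^{2n}$ is assignable. ∎

### B. Natural damping

Light natural damping changes the optimal rate only slightly, even though the gains range over an unbounded set.

**Proposition 1.** Fix $\mathbb M$ and $\mathbb U$ satisfying Assumption 3. As $\mathbb D(q_\star,0)\to0$, the optimal rate tends to the value given by Theorem 3.

*Proof.* Gains that are admissible for $\mathbb D=0$ remain admissible, and the roots of $\chi$ depend continuously on the damping. Hence the lower limit is at least the stated value.

Conversely, suppose that a rate of at least $\alpha>0$ is achieved along a sequence of dampings tending to zero. The interval $[\theta_0,\theta_0+m\pi]$ contains $m\pi$, because $\theta_0\le\ell\pi\le m\pi$. By (4) and Lemma 3, each member of the sequence has a $\tau$ with

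$$
\theta_0\le\vartheta_{\alpha,\tau}\le\theta_0+m\pi .
$$

Pass to a subsequence along which $\tau$ converges. Away from the antiresonances, $\theta_0(\omega)$ tends to $\pi\,\#\{j:z_j<\omega\}$. Letting $\omega$ approach $z_j$ from the right and from the left gives (16). Thus $\alpha$ is feasible. ∎

For one unactuated coordinate, damping of any size can be treated exactly. For a Hurwitz polynomial $f$, write $\eta_f(x):=\frac12\log\big(f(x)/f(-x)\big)$ wherever this is defined.

**Theorem 4.** Let $\ell=1$, and write

$$
f(s):=\frac{M_us^2+D_us+K_u}{M_u}=s^2+2\zeta zs+z^2,\qquad z=z_1,\quad \zeta>0 .
$$

(i) If $\zeta\ge1$, then $\alpha_\star=\alpha(f)$.

(ii) Let $\zeta<1$, and suppose that the first columns of $M$, $D$ and $K$ are linearly independent, which requires $n\ge3$. Then $\alpha_\star=\min_{\lambda\in\mathbb R}F(\lambda)$, where, for $\omega,x>0$,

$$
F(\omega^2):=\omega\cot\frac{\theta_f(\omega)}{2n},\qquad F(0):=\frac{nz}{\zeta},\qquad F(-x^2):=x\coth\frac{\eta_f(x)}{2n}.
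$$

*Proof.* Let $\chi$ be assignable, with $a:=\alpha(\chi)$. For $0\le x<a$, the symmetric matrix $Q(-x)$ is nonsingular. Since $Q(0)>0$, it is positive definite, and so $f(-x)>0$.

If $\zeta\ge1$, the roots of $f$ are real, which gives $a\le\alpha(f)$. The gains (10), with $\alpha(f)$ in place of $a$, are standard for large $\mu$ and give $\chi\to f(s)(s+\alpha(f))^{2m}$. This proves (i).

Now let $\zeta<1$. The function $F$ is continuous and positive, and it tends to infinity as $|\lambda|\to\infty$. Let $\alpha=F(\lambda_*)$ be its minimum.

*Upper bound.* We have $a\le F(\omega^2)$ by (5). For $0<x<a$, the inequality $Q(x)\ge Q(-x)>0$ shows that all eigenvalues of $Q(-x)^{-1}Q(x)$ are at least one. The largest is therefore at most their product, and

$$
\frac{f(x)}{f(-x)}\le\frac{\chi(x)}{\chi(-x)}\le\Big(\frac{a+x}{a-x}\Big)^{2n},
$$

where the second inequality holds root by root. This gives $a\le F(-x^2)$. For $x\ge a$, the same bound follows from $\coth>1$. Hence $\alpha_\star\le\alpha$.

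*Lower bound.* Apply Lemma 2 to $\chi:=(s+\alpha)^{2n}$, and define

$$
h(\lambda):=\frac1d\Big(\kappa-\lambda-\sum_k\frac{c_k^2}{\nu_k^2-\lambda}\Big),\qquad h_f(\lambda):=\frac{z^2-\lambda}{2\zeta z}
$$

on the interval $\mathcal I:=(-\alpha^2,\nu_1^2)$. By (12),

$$
h(\omega^2)=\omega\cot\theta_\chi(\omega),\qquad h(-x^2)=x\coth\eta_\chi(x),
$$

and the same identities relate $h_f$ to $f$.

We have $\lambda_*\in\mathcal I$. Indeed, $\lambda_*=\omega^2$ implies $\theta_\chi(\omega)=\theta_f(\omega)<\pi$, and $\lambda_*=-x^2$ implies $x<\alpha$. On $\mathcal I$, the inequality $F\ge\alpha$ says that $h_f\ge h$, with equality at $\lambda_*$. Thus $h_f$ is the tangent line of $h$ at $\lambda_*$.

For $\lambda\in\mathcal I$, the matrix $\hat K-\lambda I_n-h(\lambda)\hat D$ has a positive definite leading block of size $n-1$ and zero Schur complement. It is therefore positive semi-definite and singular. Let $w$ be a real unit null vector at $\lambda_*$. All its entries are nonzero, because all $c_k$ are. On $\mathcal I$,

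$$
\frac{w^\top\hat Kw-\lambda}{w^\top\hat Dw}\ge h(\lambda),
$$

with equality at $\lambda_*$. The left side is then also the tangent line, and so

$$
w^\top\hat Dw=2\zeta z,\qquad w^\top\hat Kw=z^2. \tag{19}
$$

Choose a unit vector $\xi$ orthogonal to $w$ and $e_n$. For small $\epsilon>0$, put $\hat K_\epsilon:=\hat K+\epsilon(\xi w^\top+w\xi^\top)>0$. This preserves (19). Since $\hat Kw\in\operatorname{span}\{w,e_n\}$, it also makes $w,\hat Dw,\hat K_\epsilon w$ linearly independent.

Let $\tilde w:=\sqrt{M_u}\,w$. Complete $\tilde w,\hat D\tilde w,\hat K_\epsilon\tilde w$ to a basis with vectors orthogonal to $w$. Complete $Me_1,De_1,Ke_1$ to a basis with vectors orthogonal to $e_1$. Let $T^\top$ map the first basis to the second. By (19), the functionals $e_1^\top T^\top$ and $\tilde w^\top$ agree on the first basis, so $Te_1=\tilde w$.

It follows that $T^\top T$, $T^\top\hat DT$ and $T^\top\hat K_\epsilon T$ have the prescribed first columns. They therefore arise from admissible gains. Their characteristic polynomial tends to $(s+\alpha)^{2n}$ as $\epsilon\to0$. ∎

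### C. Discussion

(i) **Standard gains.** The first terms on the right of (15) depend only on $\chi$ and on the unactuated rows of the plant. The gains are standard when these terms dominate the actuated inertia and damping of the plant, and strictly dominate its actuated stiffness. For example, the plant with $\mathbb M=M$, $\mathbb D=0$ and $\nabla^2\mathbb U=K-\epsilon GG^\top$ reaches $\chi$ with $K_D=0$ and $K_I=\epsilon I_m$. Hence, even for standard gains, the restrictions in Theorems 2 and 3 cannot be tightened using only $n$ and the antiresonances. For a particular plant, standard gains may fall short of $\alpha_\star$.

(ii) **Definite damping.** Adding $\epsilon I_m$ to $K_P$ moves the poles continuously. The supremum is therefore unchanged if every actuated coordinate must be damped. In Theorem 4, this gives $D>0$, as required in [1].

(iii) **Gyroscopic terms.** A skew-symmetric part in $K_P$ adds a Hermitian matrix to $Q(i\omega)$ and leaves its leading block unchanged. Theorem 1 still applies, so such terms cannot improve the rate in Theorem 3.

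(iv) **The coupling condition.** Without Assumption 3, the inequalities (11) remain necessary but need not describe the assignable set. For $m=1$ and $\ell\ge2$ distinct antiresonances, they leave $n+1\ge4$ coefficients of $\chi$ free, whereas there are only three gains.

## VI. A tuning guideline

Under Assumptions 2 and 3, the proofs give the following procedure.

1. Compute the antiresonances $z_j$ and the vectors $v_j$.
2. Compute $\alpha_\star$ from (17) if (18) holds, and from (16) otherwise.
3. Choose $\chi$ satisfying **C1** and **C2**. The proof of Theorem 3 supplies one for every rate below $\alpha_\star$.
4. Compute $\hat K$ and $\hat D$ from (12), construct $W$, and obtain the gains from (14) and (15).

**Example 1 (an idle actuator increases the rate).** Let $\mathbb M=\operatorname{diag}(1,\mu_2,\mu_3)$, $\mathbb U=\frac12(q_1-q_2)^2$ and $\mathbb D=0$, with $q_2$ and $q_3$ actuated. Then $z_1=1$, and the third coordinate is mechanically independent of the other two.

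With diagonal gains, $(q_1,q_2)$ is a closed loop with $n=2$, so (7) limits the rate to $1$. With full gain matrices, the optimal rate is $\cot(\pi/6)=\sqrt3$. For $\chi=(s+\sqrt3)^6$, the expansion (12) is

$$
\frac{(s+\sqrt3)^6}{(s^2+1)(s^2+9)}=s^2+6\sqrt3\,s+35-\frac8{s^2+1}-\frac{216}{s^2+9}.
$$

This polynomial is assigned by

$$
K_P=\begin{bmatrix}\frac{3\sqrt3}4&0\\0&0\end{bmatrix},\qquad
K_I=\begin{bmatrix}\frac{27}8&-3\\-3&3\end{bmatrix},\qquad
K_D=\begin{bmatrix}\frac18-\mu_2&0\\0&\frac13-\mu_3\end{bmatrix}.
$$

These gains are standard if $\mu_2\le1/8$ and $\mu_3\le1/3$.

**Example 2 (a stiffer mode can lower the rate).** Consider a robot with two flexible joints and no natural damping, so that $n=4$ and $\ell=m=2$. For $z_2/z_1\le3+2\sqrt2$, Corollary 2 gives

$$
\alpha_\star=\min\{(1+\sqrt2)z_1,\ z_2\}.
$$

Now fix $z_1$ and let $z_2\to\infty$. The constraint $\vartheta_{\alpha,\tau}(z_2)\le3\pi$ always allows $\tau=6$, but it eventually excludes every fixed $\tau>6$. Theorem 3 then gives $\alpha_\star\to\sqrt3\,z_1$. Stiffening the second mode thus lowers the optimal rate from about $2.41z_1$ towards $1.73z_1$.

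## VII. Concluding Remarks

For admissible gains acting on the actuated velocities, the zero dynamics impose a finite limit on the rate of every underactuated system. When the unactuated coordinates are undamped and coupled with full rank, an interlacing condition describes all assignable poles and determines the optimal rate. One damping direction suffices to assign any of these pole sets. The optimal rate is also determined for one damped unactuated coordinate, under the conditions of Theorem 4.

The rates obtained here are local. They bound any global exponential rate, but we make no claim about regions of attraction or overshoot. We have not determined the exact optimum for a given plant under the additional constraint $K_D\ge0$, for $\ell>m$, or for several unactuated coordinates with substantial natural damping.
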